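\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Once}{\mathsf{Once}}
\newcommand{\Hist}{\mathsf{Hist}}
\newcommand{\Since}{\mathbin{\mathsf{Since}}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{No Stop Band: Temporal Logic Monitors on Broadband Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Can a temporal logic formula make a band of frequencies irrelevant, the way a linear filter does?
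If so, a codec designed for the formula could drop that band at no cost to the monitor.
We answer in the negative for broadband stationary Gaussian signals measured through smooth, compactly supported kernels.
For sampled monitors, any linear time-invariant processing that loses a fraction $\delta$ of the measured power does nearly as much harm as unshaped noise of relative power $c\delta$, or more, even if the monitor is redesigned for it.
The constant $c$ depends on the formula only through its number of thresholds.
For dense-time monitors of bounded size, with integer time bounds and kernels that are not multiples of translates of each other, a similar comparison holds for each fixed filter, with a logarithmic loss and a small additive error.
As a result, removing one fixed band makes rare violations asymptotically undetectable, and makes the verdict of a long run asymptotically independent of the filtered signal; in dense time this needs a mild bound on the horizon.
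For sampled monitors, detection of a violation of probability $p$ fails once $\delta\gg1/\ln(1/p)$, and this order is sharp.
\end{abstract}

\section{Introduction: What a Monitor Loses When a Band Is Removed}

Between a physical signal and its runtime monitor there is usually a filter, a codec or a noisy channel.
Basnet and Abbas~\cite{BA} asked which frequencies these stages can drop without disturbing the monitor of a given formula.
They approximated monitors by Volterra series, and proposed to read the answer off the Generalized Frequency Response Functions (GFRFs) $H_n$: a frequency may be dropped if every $H_n$ is small whenever one of its arguments equals that frequency.
The hope resembles that of perceptual audio coding, with the formula in the role of the ear. One would put the distortion where the formula does not notice it.

A band can be harmless for two reasons.
The measurement device may already suppress it, which has nothing to do with the formula.
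Or the band may be present in the measurements and be ignored by the logic.
The second mechanism is the one that would make formula-specific filters worthwhile, and it is plausible.
A long digital filter followed by a comparator ignores its stop band to any desired accuracy, and a formula can have equally long windows, nested to any depth.

This paper shows that temporal logic cannot build such a stop band.
We work with stationary Gaussian signals whose spectrum is comparable to that of a finite moving average of white noise, and with smooth, compactly supported measurement kernels.
Suppose there is one kernel, and cut the frequency axis into any number of bands of equal measured power.
We prove that for a sampled monitor, removing the \emph{least} important band causes at least a constant times the error caused by removing the \emph{average} band.
The constant depends on the signal model and on the number of thresholds.
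It does not depend on the size, depth or horizon of the formula, or on the number of bands.
Errors are always those of the best monitor that could be run on the filtered signal.

The reason is that a formula sees the signal only through its threshold crossings.
From the point of view of the rest of the signal, a missing band displaces every threshold by a random amount.
A weak and brief perturbation, whatever its frequencies, is then unlikely to meet a threshold.
We show that this remains effective over an arbitrarily long horizon: the missing band has already destroyed almost everything that weak noise at \emph{all} frequencies could destroy.

Under the above assumptions on signals and kernels, we prove the following.
\begin{itemize}
\item For sampled monitors, shaping the spectrum of the distortion gains at most a fixed factor in power over unshaped noise, uniformly over formulas with a given number of thresholds (Thm.~\ref{thm:sampled}). This covers verdicts and robustness values.
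\item A comparison of the same kind holds for dense-time verdicts, including Since, negation and punctual intervals (Thm.~\ref{thm:dense}). Here time bounds are integers, no kernel is a multiple of a translate of another, the constant depends on the filter and the formula size, and there is a logarithmic loss and an additive error.
\item After a fixed band is removed, the product of precision and recall of every alarm tends to $0$ with the violation probability, and the filtered signal becomes useless for deciding whether a long run contained a violation (Corollaries~\ref{cor:rare} and~\ref{cor:long}). These limits are taken with boundedly many thresholds, and in dense time with bounded size and a bound on the horizon.
\end{itemize}
Our constants are large. The results say what can be gained as formulas grow, and are not numerical design rules.

\paragraph{Related Work.}
The closest work is~\cite{BA}, from which we take the question, the measurement model and the use of GFRFs.
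Its GFRFs are fitted numerically for particular formulas. We use the orthogonalized Volterra series of Wiener~\cite{Wiener}, which is unique and exists for every formula.
Robustness~\cite{FP} gives a sufficient condition for a distortion to be harmless, whereas we prove necessary conditions.
Temporal operators are related to convolution in~\cite{Rodionova,SCL}, and the logics of~\cite{TFL,S2TL} have explicit predicates on spectra.
These works do not bound from below the loss caused by filtering.

Our results belong to the theory of noise sensitivity~\cite{BKS}.
Its Gaussian version~\cite{KMS} concerns Ornstein--Uhlenbeck noise, which perturbs all frequencies in the same proportion, and Garban and Vanneuville~\cite{GV} proved sensitivity to this noise for percolation of smooth fields.
That rare events cannot withstand such noise is a classical consequence of hypercontractivity~\cite{KKL,Janson}.
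Removing a band leaves all other frequencies intact, so hypercontractivity says nothing about it, and general rare events can survive it.
Structured perturbations of independent bits are studied in~\cite{GPS,BGS}.
We know of no earlier comparison between band removal and Ornstein--Uhlenbeck noise.

The proof borrows several ideas.
The martingale step follows the tensorization of maximal correlation~\cite{Wits}.
Cutting the white noise into blocks is standard for Gaussian fields, as in~\cite{GV}.
So is the fact that level-set events change only at degenerate configurations, whose probability is controlled by Bulinskaya-type estimates~\cite{NS,BMR}.

\section{Preliminaries: Bounded-Bandwidth STL and Wiener Series}

\textit{Terminology.}
We write $\hat f$ for the Fourier transform and $\sd$ for standard deviation.
A \emph{band} is a symmetric subset of $\R$ of positive measure.
For random variables, $\|\cdot\|$ is the $L^2$ norm.

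\subsection{Bounded-Bandwidth STL and Its Monitors}

Fix non-zero, smooth, compactly supported kernels $f_1,\dots,f_K$.
The \emph{trace} of a signal $x$ is $y=(y_1,\dots,y_K)$, where $y_k(u)=\langle f_k(\cdot-u),x\rangle$.
An atom is a test $y_k\ge\theta$ or $y_k\le\theta$, and $(k,\theta)$ is its \emph{level}.
Bounded-Bandwidth STL (BB-STL)~\cite{BA} has $\theta=0$; we allow any threshold, as in STL~\cite{MN}.
Formulas are given by
\[
\varphi:=\text{atom}\mid\neg\varphi\mid\varphi\lor\varphi\mid\Once_I\varphi\mid\Hist_I\varphi\mid\varphi\Since_I\varphi,
\]
where $I=[a,b]$ with integers $0\le a\le b$.
At time $u$, the formula $\Once_I\psi$ (resp.\ $\Hist_I\psi$) holds if $\psi$ holds at some (resp.\ every) time in $u-I$.
The formula $\psi_1\Since_I\psi_2$ holds if $\psi_2$ holds at some $u'\in u-I$ and $\psi_1$ holds at all times in $(u',u]$.
Times range over $\R$ in the \emph{dense-time} semantics and over $\Z$ in the \emph{sampled} semantics.

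The \emph{verdict} $F\in\{0,1\}$ is the truth value at time $0$.
The \emph{robustness} $\rho$ is obtained as usual by replacing atoms with $\pm(y_k-\theta)$, negation with a change of sign, and the other operations with maxima and minima~\cite{FP}.
The \emph{size} of a formula is its number of nodes.
Its \emph{horizon} is the largest sum of right endpoints along a branch.
If the horizon is at most $T$, the verdict depends only on the trace over $[-T,0]$.

\subsection{Broadband Signals and Front Ends}

Let $x$ be a centered stationary Gaussian process, possibly a generalized one, with spectral density $S$.
We normalize spectra so that $\Var y_k(u)=\int|\hat f_k|^2S\,d\omega$, and rescale the kernels so that this variance is $1$.
The trace of $x$ is a smooth Gaussian process, which we denote by $Y$.

\begin{definition}[Broadband signal]
Let $\xi$ be white noise. The signal $x$ is \emph{broadband} if $S_0\le S\le\kappa S_0$ for some $\kappa\ge1$, where $S_0$ is the spectral density of $\mu*\xi$ and $\mu$ is a non-zero finite signed measure with compact support.
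\end{definition}

This covers every spectrum comparable to $(1+\omega^2)^{-d}$ for an integer $d\ge0$: take for $\mu$ a multiple of the $d$-fold convolution of $e^{-u}1_{[0,1]}(u)$.
\emph{Throughout the paper $x$ is broadband.}
The trace of $\mu*\xi$ has the form $\int e_k(\tau-u)\xi(\tau)\,d\tau$, where each $e_k$ is smooth, $\|e_k\|_2\le1$, and $e_k$ vanishes outside $[-\ell,\ell]$ for some integer $\ell$.
Put $r=2\ell+2$.
We call $S$, $\mu$ and the kernels the \emph{signal model}.

A \emph{front end} is described by an even function $R$ with $0\le R\le S$.
It splits $x$ as $\tilde x+w$, where $\tilde x$ and $w$ are independent Gaussian processes with spectra $S-R$ and $R$, and delivers only $\tilde x$.
Any linear time-invariant filter followed by independent stationary Gaussian noise is equivalent to a front end, with $\tilde x$ the Wiener estimate of $x$.
Removing a band $B$ corresponds to $R=S1_B$.
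We call $R=tS$ \emph{unshaped noise} of relative power $t$.
The \emph{distortion} of a front end is
\[
\delta=\min_k\int|\hat f_k|^2R\,d\omega\in[0,1].
\]
Since $\hat f_k$ is entire, $\delta>0$ unless $R=0$ almost everywhere.

\subsection{Wiener Series and the Loss of a Front End}

Let $Y'$ be the trace of $\tilde x+w'$, where $w'$ is an independent copy of $w$.
The \emph{loss} of the front end for a verdict $F$ is
\begin{equation}\label{eq:loss}
\Lc_R=\E\Var(F\mid\tilde x)=\E F(Y)^2-\E F(Y)F(Y')=\tfrac12\,\P(F(Y)\ne F(Y')).
\end{equation}
With $\pi=\E[F\mid\tilde x]$, the best monitor that sees $\tilde x$ errs with probability $\E\min(\pi,1-\pi)$, which lies between $\Lc_R$ and $2\Lc_R$.
The value $2\Lc_R$ is attained by the \emph{refilling monitor}, which adds synthetic noise $w'$ to $\tilde x$ and runs the original monitor.

We use standard facts on Gaussian spaces~\cite{Janson}.
The variable $F-\E F$ is an orthogonal sum of Wiener terms of orders $n\ge1$.
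The $n$-th term has a GFRF $H_n$, normalized so that its energy is $\Ec_n=\int|H_n|^2\prod_iS(\omega_i)\,d\omega$.
Conditioning on a Gaussian subspace with orthogonal projection $P$ acts on order $n$ as $P^{\otimes n}$. Hence
\begin{equation}\label{eq:gfrf}
\Lc_R=\sum_{n\ge1}\int|H_n(\omega_1,\dots,\omega_n)|^2\Big(\prod_iS(\omega_i)-\prod_i(S-R)(\omega_i)\Big)\,d\omega .
\end{equation}
In particular $\Lc_R$ increases with $R$.
For a band $B$, the loss $\Lc_B:=\Lc_{S1_B}$ is the energy of the GFRFs on the tuples with some frequency in $B$.
The cut-off criterion of~\cite{BA}, in integrated form, thus asks that $\Lc_B$ be small.

Given $t\in[0,1]$, let $U$ be the operator that multiplies order $n$ by $(1-t)^{n/2}$. Then
\begin{equation}\label{eq:ou}
\Lc_{tS}=\sum_n\big(1-(1-t)^n\big)\Ec_n=\Var F-\Var(UF).
\end{equation}
The operator $U$ maps functions of a Gaussian subspace to functions of the same subspace.
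Nelson's hypercontractive inequality $\|UG\|_2\le\|G\|_{2-t}$ gives, for any event $A$,
\begin{equation}\label{eq:hyper}
\|U1_A\|^2\le\P(A)^{2/(2-t)}\le\P(A)^{1+t/2}.
\end{equation}

\section{Unshaped Noise and the Frequency Content of BB-STL Formulas}

We first state the two main results. Their proofs occupy this section.

\begin{theorem}[Sampled monitors]\label{thm:sampled}
Consider the sampled verdict of any formula with at most $q$ levels, and put $C_0=82\,\kappa\,q^2r^8$.
For every front end $R$ with distortion $\delta$ and every $0<\eps\le1$,
\[
\Lc_R\ge(1-\eps)\,\Lc_{tS},\qquad\text{where } t=\eps^6\delta/C_0 .
\]
\end{theorem}

\begin{theorem}[Dense-time monitors]\label{thm:dense}
Assume that no kernel is a scalar multiple of a translate of another.
Fix an integer $m$ and a front end $R$ with positive distortion.
There is a constant $C$, depending only on $m$, $R$ and the signal model, such that the following holds.
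For the dense-time verdict of any formula of size at most $m$ and horizon at most $T$, with $T\ge2$ an integer, and for all $t,\zeta\in(0,1)$,
\[
\Lc_R\ge\Big(1-C\,t^{1/6}\ln^{1/12}(T/\zeta)\Big)\Lc_{tS}-\zeta .
\]
\end{theorem}

The constant in Thm.~\ref{thm:dense} does not depend on the thresholds or on the intervals.
We start with a covariance inequality for piecewise constant functions.
We then use it to show that a front end masks weak noise, provided that it keeps the trace away from the places where the verdict changes.
Finally we verify this proviso in each semantics.

\subsection{Masking of Weak Noise}

The \emph{weak deviation} of a centered Gaussian vector $A$ in a separable Banach space is the supremum of $\sd\lambda(A)$ over linear functionals $\lambda$ of norm at most $1$.
If it is at most $\sigma$, the Gaussian Poincar\'e inequality~\cite[Ch.~5]{Bogachev} states that $\Var G(A)\le\sigma^2\,\E|\nabla G|(A)^2$ for every Lipschitz $G$, where $|\nabla G|$ is the local Lipschitz constant.

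\begin{lemma}\label{lem:cov}
Let $A_1,\dots,A_n$ be independent centered Gaussian vectors with weak deviations at most $\sigma$.
Let $O_j$ be open sets with $\P(A_j\in O_j)=1$.
Let $g,h$ be $[0,1]$-valued functions of $(A_1,\dots,A_n)$, with $h$ locally constant on $\prod_jO_j$.
Put $g_j=\E[g\mid A_1,\dots,A_j]-\E[g\mid A_1,\dots,A_{j-1}]$. Then for all $s>0$,
\[
\Cov(g,h)\le\sd(h)\bigg(\frac\sigma s\sd(g)+\Big(\sum_j\E\big[g_j^2\,;\ \dist(A_j,O_j^c)<s\big]\Big)^{1/2}\bigg).
\]
\end{lemma}

\begin{proof}
Define $h_j$ like $g_j$. Then $\Cov(g,h)=\sum_j\E g_jh_j$, $\sum_j\|g_j\|^2=\Var g$ and $\sum_j\|h_j\|^2=\Var h$.
Let $\chi_j(a)=\min(1,\dist(a,O_j^c)/s)$.

Fix $A_i\in O_i$ for $i<j$.
As a function of $A_j$, the difference $h_j$ is bounded by $1$ and constant on each connected component of $O_j$, because this holds for $h$ at almost every value of the later variables.
The product $\chi_jh_j$ is Lipschitz.
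Indeed, if the segment $[a,a']$ lies in $O_j$ then $h_j(a)=h_j(a')$, and otherwise $\chi_j(a)+\chi_j(a')\le\|a-a'\|/s$.
On $O_j$ the local Lipschitz constant of $\chi_jh_j$ is at most $|h_j|/s$.
By the Poincar\'e inequality, the conditional variance of $\chi_jh_j$ is at most $(\sigma/s)^2$ times the conditional mean of $h_j^2$.
Since $g_j$ has conditional mean zero,
\[
\E\,g_j\chi_jh_j\le(\sigma/s)\,\|g_j\|\,\|h_j\| .
\]
Also $\E\,g_j(1-\chi_j)h_j\le\E[g_j^2;\dist(A_j,O_j^c)<s]^{1/2}\|h_j\|$.
Add the two bounds, sum over $j$, and apply Cauchy--Schwarz. \qed
\end{proof}

Now fix a formula with horizon at most the integer $T$.
In the sampled case let $J=[-T,0]\cap\Z$, and let $\Xc$ be the space of traces on $J$ with the maximum norm.
In dense time let $J=[-T,0]$, and let $\Xc=C^1(J;\R^K)$, normed by the largest value of any $|y_k|$ or $|y_k'|$.
The \emph{windows} are the $T+r$ intervals $I_j=[j-\ell,j+1+\ell]$, $j\in\Z$, that meet $J$.
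Let $\Xc_j\subset\Xc$ consist of the traces that vanish outside $I_j$.

Fix $t>0$ with $\kappa t\le1/2$ and put $N=\kappa tS_0$, so that $tS\le N\le S/2$.
We realize the trace as a sum of independent Gaussian traces,
\begin{equation}\label{eq:split}
Y=V+D+\sum_jA_j,\qquad A_{j,k}(u)=\sqrt{\kappa t}\int_j^{j+1}e_k(\tau-u)\,\xi(\tau)\,d\tau .
\end{equation}
Here $V$ and $D$ come from the spectra $S-R/2-N$ and $R/2$, and $\sum_jA_j$ comes from the spectrum $N$.
Each $A_j$ lies in $\Xc_j$.
Its weak deviation is the norm of the map $L^2[j,j+1]\to\Xc$ in~\eqref{eq:split}.
By Cauchy--Schwarz this is at most
\begin{equation}\label{eq:sigma}
\sigma=\sqrt{\kappa t}\quad\text{(sampled)},\qquad\sigma=\sqrt{\kappa t}\,\max(1,\|e_1'\|_2,\dots,\|e_K'\|_2)\quad\text{(dense time)}.
\end{equation}

\begin{definition}[Walls]\label{def:walls}
A \emph{system of walls} with parameters $(\nu,\beta,\eta)$ consists of a closed set $\Wc_j\subset\Xc$ for each window, a partition of the windows into $\nu$ classes, and a convex Borel set $\Gc\subset\Xc$ with $\P(Y\notin\Gc)\le\eta$. With $\Wc=\bigcup_j\Wc_j$, we require:
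\begin{enumerate}
\item[(W1)] The verdict $F$ is locally constant on $\Xc\setminus\Wc$.
\item[(W2)] Let $v\notin\Wc$, and let $a_j\in\Xc_j$ satisfy $v+a_j\notin\Wc_j$ for all $j$ in one class. Then $v+\sum_ja_j\notin\Wc$, the sum being over that class.
\item[(W3)] For every $j$ and every smooth trace $z$, we have $\P(z+D\in\Wc_j)=0$. For $z\in\Gc$ and $s>0$, we have $\P(\dist(z+D,\Wc_j)<s)\le\beta s$.
\end{enumerate}
\end{definition}

\begin{lemma}[Masking]\label{lem:mask}
If there is a system of walls with parameters $(\nu,\beta,\eta)$, then
\[
\Lc_R\ge\big(1-2\nu(\beta\sigma)^{1/3}\big)\Lc_{tS}-\sqrt{2\nu(T+r)\eta}.
\]
\end{lemma}

\begin{proof}
Let $A^c$ be the sum of the $A_j$ in class $c$, let $n_c$ be the size of this class, and let primes denote independent copies.
We resample $D$ first and then the classes one at a time:
\[
Y_c=V+D'+\sum_{i\le c}(A^i)'+\sum_{i>c}A^i,\qquad0\le c\le\nu .
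\]
By~\eqref{eq:loss},
\begin{equation}\label{eq:hybrid}
\Lc_{R/2+N}-\Lc_{R/2}=\E F(Y)F(Y_0)-\E F(Y)F(Y_\nu)=\sum_{c=1}^\nu\Gamma_c,
\end{equation}
where $\Gamma_c=\E\,F(Y)\big(F(Y_{c-1})-F(Y_c)\big)$.

Fix $c$ and write $Y_{c-1}=Z+D'+A^c$.
Condition on all variables except the $A_j$ of class $c$ and their copies.
Then $g=F(Y)$ and $h=F(Y_{c-1})$ are functions of these $A_j$, and $F(Y_c)$ is $h$ evaluated at the copies.
So $\Gamma_c$ is the mean of the conditional covariance of $g$ and $h$.
The conditional variances of $g$ and $h$ both have mean at most $\Lc_N$, since only part of $\sum_jA_j$ is left free.

Let $O_j=\{a\in\Xc_j: Z+D'+a\notin\Wc_j\}$, which is open.
By (W3) and Fubini, almost surely $Z+D'\notin\Wc$ and each $O_j$ has full measure.
By (W1) and (W2), $h$ is then locally constant on $\prod_jO_j$, so Lemma~\ref{lem:cov} applies.

If $\dist(A_j,O_j^c)<s$ then $\dist(Z+A_j+D',\Wc_j)<s$.
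The key point is that \emph{$D'$ is independent of the pair $(g_j,Z+A_j)$}.
Conditioning on this pair, and using (W3) and $|g_j|\le1$, we get
\[
\E\big[g_j^2\,;\ \dist(A_j,O_j^c)<s\big]\le\beta s\,\E g_j^2+\P(Z+A_j\notin\Gc),
\]
where the expectations are now over all variables.
The trace $Q=D'+A^c-A_j$ is symmetric and independent of $Z+A_j$, and both $Z+A_j\pm Q$ have the law of $Y$.
As $\Gc$ is convex, $\P(Z+A_j\notin\Gc)\le2\eta$.
Taking expectations in Lemma~\ref{lem:cov}, with Cauchy--Schwarz and $\Lc_N\le1$, gives
\[
\Gamma_c\le\sqrt{\Lc_N}\Big(\frac\sigma s\sqrt{\Lc_N}+\sqrt{\beta s\Lc_N+2\eta n_c}\Big)\le\Big(\frac\sigma s+\sqrt{\beta s}\Big)\Lc_N+\sqrt{2\eta n_c}.
\]
For $s=(\sigma^2/\beta)^{1/3}$ the last bracket equals $2(\beta\sigma)^{1/3}$.
Sum over $c$, and use~\eqref{eq:hybrid} and the monotonicity of the loss:
\[
\Lc_R\ge\Lc_{R/2}=\Lc_{R/2+N}-\sum_c\Gamma_c\ge\big(1-2\nu(\beta\sigma)^{1/3}\big)\Lc_N-\sqrt{2\nu(T+r)\eta}.
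\]
If the coefficient of $\Lc_N$ is negative the lemma is trivial. Otherwise use $\Lc_N\ge\Lc_{tS}$. \qed
\end{proof}

\subsection{Sampled Monitors}

\begin{proof}[of Thm.~\ref{thm:sampled}]
We may assume $\delta>0$, and we note that $\kappa t\le1/2$.
Let $\Wc_j$ be the set of traces with $y_k(u)=\theta$ for some level $(k,\theta)$ and some $u\in I_j\cap J$.
Classify the windows by $j\bmod r$.
Property (W1) holds because the verdict is determined by comparing samples with thresholds.
Property (W2) holds because the windows of a class are disjoint.

A window contains $r$ integers.
Each $D_k(u)$ has variance at least $\delta/2$, hence density at most $(\pi\delta)^{-1/2}$.
A union bound gives (W3) with $\Gc=\Xc$, $\eta=0$ and $\beta=2qr/\sqrt{\pi\delta}$.
Since $\nu=r$,
\[
\big(2\nu(\beta\sigma)^{1/3}\big)^6=\frac{256}{\pi}\cdot\frac{\kappa q^2r^8\,t}{\delta}\le\eps^6,
\]
and Lemma~\ref{lem:mask} concludes the proof. \qed
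\end{proof}

\begin{remark}[Robustness]\label{rem:rob}
The proof applies to every Boolean function of finitely many samples compared with $q$ levels.
For each $\lambda\in\R$, the indicator of $\rho>\lambda$ is such a function for the $2q$ levels $(k,\theta\pm\lambda)$.
The integral of its loss over $\lambda$ is $\frac12\E|\rho(Y)-\rho(Y')|$.
So Thm.~\ref{thm:sampled} holds for this \emph{robustness loss}, with $2q$ in place of $q$.
By the triangle inequality and refilling, the least mean absolute error of an estimate of $\rho$ from $\tilde x$ lies between the robustness loss and twice that loss.
\end{remark}

\subsection{Why is Dense Time Different?}

A dense-time formula can compare the times at which thresholds are crossed.
Let $p$ be the atom $y\ge0$.
On the trace $y(u)=c+\alpha\cos(\pi u+\gamma)$, the formula $\Once_{[0,1]}(p\land\Once_{[1,1]}p)$ holds exactly when $c\ge0$, so it cancels the pure tone.
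The walls must therefore include coincidences between crossings, and we must show that a band of positive width breaks them.

Define a set of delays for each subformula.
An atom has $\Delta=\{0\}$.
A Boolean operation takes the union of the sets of its arguments.
A temporal operation with interval $[a,b]$ takes this union and forms its sumset with $\{0,a,b\}$.
For the whole formula, $\Delta=\Delta(\varphi)$ contains every $\Delta(\psi)$ and consists of at most $3^m$ integers.

A \emph{crossing} of $y$ is a level $(k,\theta)$ together with a time $u\in J$ at which $y_k(u)=\theta$.
A \emph{defect} is one of the following:
\begin{enumerate}
\item[(i)] a crossing at an integer time;
\item[(ii)] a crossing with $y_k'(u)=0$;
\item[(iii)] two distinct crossings whose times differ by an element of $\Delta-\Delta$.
\end{enumerate}
Let $\Wc_j$ be the set of traces having a defect with at least one of its times in $I_j$.
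It is closed, by compactness and because there are finitely many levels and delays.

\begin{lemma}\label{lem:stable}
These walls satisfy (W1), and they satisfy (W2) for a partition into at most $2r9^m$ classes.
\end{lemma}

\begin{proof}
Let $y\notin\Wc$.
Its crossings are transversal and interior to $J$, so they are finite in number. They occur at distinct times $u_i$.
Every trace close to $y$ in $C^1$ has the same list of crossings at slightly displaced times, and its atoms have the same truth values at and between crossings.
Extend these truth values as constants on either side of $J$, which does not affect the verdict.
By (i) and (iii), the points $u_i+d$ with $d\in\Delta$ are distinct from each other and from $0$.
Hence their order, together with $0$, is the same throughout a neighborhood of $y$.

We claim that in this neighborhood, the truth of a subformula $\psi$ at time $u$ is determined by the position of $u$ relative to the points $u_i+d$ with $d\in\Delta(\psi)$.
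This is clear for atoms and is preserved by Boolean operations.
Let $\psi$ be a temporal operation with interval $[a,b]$, and mark the points $u_i+d$ belonging to its arguments.
By the definition of $\Delta(\psi)$, the given position of $u$ determines the positions of $u$, $u-a$ and $u-b$ relative to the marked points.
Two configurations with the same positions are related by an increasing bijection of $\R$ that matches the marked points and these three points.
By induction the bijection preserves the truth of the arguments, so it preserves the condition defining $\psi$.
This proves the claim, and $u=0$ gives (W1).

Say that two windows conflict if they contain points differing by an element of $\Delta-\Delta$.
Each window conflicts with fewer than $2r9^m$ others, so greedy coloring gives at most $2r9^m$ conflict-free classes.
The times of any defect of $v+\sum_ja_j$ meet at most one window of the class.
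If they meet none, it is a defect of $v$.
If they meet $I_j$, then $v+a_j\in\Wc_j$. This proves (W2). \qed
\end{proof}

For (W3) we need a bound that grows like the square root of the size of the derivatives.
A linear bound would not suffice for Section~\ref{sec:cons}.

\begin{lemma}\label{lem:tube}
Under the assumptions of Thm.~\ref{thm:dense}, let $z$ be a trace whose first three derivatives are bounded by $M\ge1$ on $J$. Then
$\P(\dist(z+D,\Wc_j)<s)\le Cs\sqrt M$ for all $s>0$, where $C$ depends only on $m$, $R$ and the signal model.
\end{lemma}

\begin{proof}
We may assume $s\le1$. The constants $C,c>0$ may change from line to line.
Being within $s$ of a defect of type (i) has probability at most $Cs$, as in the sampled case.
For the other types put $y=z+D$.
Being within $s$ of such a defect forces one of boundedly many planar curves
\[
u\mapsto\big(y_k(u)-\theta,\ y_k'(u)\big)\qquad\text{or}\qquad u\mapsto\big(y_k(u)-\theta,\ y_l(u+d)-\theta'\big)
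\]
to come within $2s$ of the origin on a fixed interval of length at most $r$.
Here $d\in\Delta-\Delta$. The case $k=l$, $d=0$ does not arise, since a signal cannot equal two thresholds at once.
Write the curve as $\gamma+X$, where $\gamma$ is deterministic with $|\gamma_i'|,|\gamma_i''|\le M$ for $i=1,2$, and $X$ is a centered stationary Gaussian process.

The covariance matrix of $X(u)$ is uniformly non-degenerate.
For the first curve, the coordinates are uncorrelated and have positive variances.
For the second, degeneracy would mean that a non-trivial combination of $f_k$ and $f_l(\cdot-d)$ has a Fourier transform vanishing almost everywhere on $\{R>0\}$.
This transform is entire, so the combination would be zero.
That contradicts our assumption if $k\ne l$, and compact support if $k=l$.
The correlation tends to $0$ as $|d|\to\infty$ by the Riemann--Lebesgue lemma, so non-degeneracy is uniform over integers $d$.
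Consequently $X(u)$ has density at most $Ce^{-c|v|^2}$ at $v$, and $\E[\,|X'(u)|\mid X(u)=v]\le C(1+|v|)$.

A curve that comes within $2s$ of the origin either starts in the disc of radius $3s$, or travels a length at least $s$ inside that disc.
The first event has probability at most $Cs^2$.
By Markov's inequality, the second has probability at most
\[
\frac1s\int\E\big[\,|\gamma'+X'|\,;\ |\gamma+X|\le3s\big]\,du\le Cs\int\Big(1+\sum_{i=1,2}|\gamma_i'|\,e^{-c\gamma_i^2}\Big)du .
\]
Let $\Psi$ be a bounded primitive of $v\mapsto e^{-2cv^2}$. Integration by parts gives
\[
\int(\gamma_i')^2e^{-2c\gamma_i^2}\,du=\big[\gamma_i'\,\Psi(\gamma_i)\big]-\int\gamma_i''\,\Psi(\gamma_i)\,du\le CM .
\]
By Cauchy--Schwarz, $\int|\gamma_i'|e^{-c\gamma_i^2}du\le C\sqrt M$. None of these bounds depends on the thresholds. \qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:dense}]
By enlarging $C$ we may assume $\kappa t\le1/2$.
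Let $\Gc$ be the convex set of $C^3$ traces whose first three derivatives are bounded by $M$ on $J$.
Fernique's theorem~\cite[Ch.~2]{Bogachev} gives Gaussian tails for the $C^3$ norm of $Y$ on a unit interval.
By stationarity, $\P(Y\notin\Gc)\le\eta:=CTe^{-cM^2}$.
Lemmas~\ref{lem:stable} and~\ref{lem:tube} provide a system of walls with $\nu\le2r9^m$ and $\beta=C\sqrt M$; the first half of (W3) follows from Lemma~\ref{lem:tube} by letting $s\to0$.
Take $M=C_1\sqrt{\ln(T/\zeta)}$, with the constant $C_1$ so large that $M\ge1$ and $2\nu(T+r)\eta\le\zeta^2$.
By~\eqref{eq:sigma}, $2\nu(\beta\sigma)^{1/3}\le Ct^{1/6}\ln^{1/12}(T/\zeta)$, and Lemma~\ref{lem:mask} concludes the proof. \qed
\end{proof}

\section{Consequences: Limits of Monitoring-Safe Compression}\label{sec:cons}

In this section the signal model is fixed.
Statements about dense time assume the kernel condition of Thm.~\ref{thm:dense}, and $T\ge2$ is an integer bound on the horizon.

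\subsection{GFRFs Have No Stop Band}

\begin{corollary}\label{cor:band}
\begin{enumerate}
\item[(a)] Let $B_1,\dots,B_M$ be disjoint bands, each carrying a fraction at least $\alpha/M$ of the power of every $y_k$, where $0<\alpha\le1$.
For the sampled verdict of every formula with at most $q$ levels,
\[
\min_i\Lc_{B_i}\ \ge\ \frac{\alpha}{256\,C_0}\cdot\frac1M\sum_i\Lc_{B_i}.
\]
The same holds for the robustness loss, with $2q$ in place of $q$.
\item[(b)] For every band $B$ and every $m$ there is $c>0$ such that every dense-time verdict of a formula of size at most $m$, with variance $v>0$, satisfies $\Lc_B\ge c\,v/\sqrt{\ln(T/v)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Apply Thm.~\ref{thm:sampled} with $\eps=1/2$.
Using~\eqref{eq:ou} and $1-(1-t)^n\ge\frac12\min(1,nt)$, we get
\[
\Lc_{B_i}\ge\frac{\alpha}{256\,C_0}\sum_n\min(1,n/M)\,\Ec_n .
\]
A tuple of $n$ frequencies meets at most $\min(M,n)$ of the bands.
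By~\eqref{eq:gfrf}, the last sum is therefore at least the average of the $\Lc_{B_i}$.
For robustness, integrate over $\lambda$ as in Remark~\ref{rem:rob}.

(b) In Thm.~\ref{thm:dense} take $t=c_1/\sqrt{\ln(T/\zeta)}$, with $c_1$ so small that $t<1$ and the bracket is at least $1/2$.
By~\eqref{eq:ou}, $\Lc_{tS}\ge tv$, so $\Lc_B\ge tv/2-\zeta$.
For $\zeta=(c_2v/T)^2$ and a small enough constant $c_2$, we have $\zeta\le tv/4$ and $\ln(T/\zeta)=O(\ln(T/v))$. \qed
\end{proof}

This agrees with the successful compression reported in~\cite{BA}.
A band that carries little measured power can be harmless, just as weak unshaped noise can be.
What the corollary excludes is a formula that makes one band arbitrarily less important than the other bands of the same power.

\subsection{Rare Violations}

An \emph{alarm} is an event of positive probability determined by $\tilde x$ and, possibly, by independent randomness.
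Its \emph{precision} is $\P(\text{violation}\mid\text{alarm})$ and its \emph{recall} is $\P(\text{alarm}\mid\text{violation})$.

\begin{corollary}\label{cor:rare}
Let a formula be violated with probability $p\in(0,1)$, and let the front end have distortion $\delta>0$.
\begin{enumerate}
\item[(a)] In the sampled semantics, with at most $q$ levels, every alarm satisfies
\[
\text{precision}\times\text{recall}\ \le\ 2\Big(\frac{C_0}{\delta\ln(1/p)}\Big)^{1/7}.
\]
\item[(b)] In dense time, fix the front end. Along any sequence of formulas of bounded size with $p\to0$ and $\ln T=o(\ln^2(1/p))$, the product of precision and recall tends to $0$, uniformly over alarms.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $G=1-F$, which has the same loss as $F$, and let $A$ be an alarm.
By Cauchy--Schwarz,
\[
\E[G1_A]^2\le\P(A)\,\|\E[G\mid\tilde x]\|^2=\P(A)(p-\Lc_R).
\]
So the product of precision and recall is at most $1-\Lc_R/p$.
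By~\eqref{eq:ou} and~\eqref{eq:hyper}, $p-p^{1+t/2}\le\Lc_{tS}\le p$.
Whenever $\Lc_R\ge(1-\eps)\Lc_{tS}-\zeta$, the product is therefore at most $\eps+p^{t/2}+\zeta/p$.

For (a), put $z=(\delta\ln(1/p)/C_0)^{1/7}$. We may assume $z\ge1$.
Thm.~\ref{thm:sampled} with $\eps=1/z$ gives the bound $1/z+e^{-z/2}\le2/z$.
For (b), use Thm.~\ref{thm:dense} with $\zeta=p^2$.
The hypothesis lets us choose $t$ with $t\ln(1/p)\to\infty$ and $t^2\ln(T/p^2)\to0$. \qed
\end{proof}

\subsection{Long Runs}

A monitor is often asked whether a requirement $\psi$ held throughout a long run.
A violation somewhere in the run need not be rare, but the conclusion is similar.

\begin{corollary}\label{cor:long}
Consider a sequence of formulas $\Hist_{[0,L]}\psi$ or $\Once_{[0,L]}\psi$, where $\psi$ has horizon $T_\psi$ and $n=\lfloor L/(T_\psi+r)\rfloor\to\infty$. Assume one of the following.
\begin{enumerate}
\item[(a)] The semantics is sampled, the number of levels is bounded, and the front ends satisfy $\delta\ln n\to\infty$.
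\item[(b)] Time is dense, the size of $\psi$ is bounded, the front end is fixed with $\delta>0$, and $\ln L=o(\ln^2n)$.
\end{enumerate}
Then $\Var\E[F\mid\tilde x]\to0$.
In particular, no monitor that sees $\tilde x$ does asymptotically better than the best constant answer.
\end{corollary}

The proof uses substitutes for independence and for the Efron--Stein inequality.

\begin{lemma}\label{lem:blocks}
Let $G$ and $G_i$ denote square-integrable functions of the trace.
\begin{enumerate}
\item[(a)] If finitely many $G_i$ depend on time intervals that are more than $2\ell$ apart, then $\Var\sum_iG_i\le\kappa\sum_i\Var G_i$.
\item[(b)] If intervals $J_i$ partition $\R$, and $\Fc_i$ is generated by the trace at distance more than $\ell$ from $J_i$, then $\Var G\le\kappa\sum_i\E\Var(G\mid\Fc_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $S_0\le S\le\kappa S_0$, the map $y_k(u)\mapsto e_k(\cdot-u)$ extends to a linear map $\Phi$ from the closed span of the measurements to $L^2(\R)$, with $\|\Phi\lambda\|_2^2\le\|\lambda\|^2\le\kappa\|\Phi\lambda\|_2^2$.

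(a) Let $P_i$ project onto the span of the measurements in the $i$-th interval.
For $\lambda_i$ in the range of $P_i$, the $\Phi\lambda_i$ have disjoint supports, so $\|\sum\lambda_i\|^2\le\kappa\sum\|\lambda_i\|^2$.
By taking adjoints, this inequality is equivalent to $\sum P_i\le\kappa I$.
Since $P_i^{\otimes n}\le P_i\otimes I^{\otimes(n-1)}$, the same holds on each order $n\ge1$. Sum over the orders.

(b) Let $P_i$ project onto the span of the measurements generating $\Fc_i$.
Then $\Phi P_i\lambda$ vanishes on $J_i$, so $\|(I-P_i)\lambda\|^2\ge\|1_{J_i}\Phi\lambda\|_2^2$.
Hence $\sum_i(I-P_i)\ge I/\kappa$.
Since $I-P_i^{\otimes n}\ge(I-P_i)\otimes I^{\otimes(n-1)}$, this also passes to each order $n\ge1$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:long}]
By negation it suffices to treat $\Hist_{[0,L]}\psi$.
Put $b=T_\psi+r$ and $J_i=(-ib,-(i-1)b]$.
Let $E_i$ be the event that $\psi$ fails at some time in $J_i\cap[-L,0]$.
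The events $E_1,\dots,E_n$ have a common probability $p$, the event $E_{n+1}$ has probability at most $p$, and the others are empty.
We may assume $p>0$.

Let $X$ count the odd $i\le n$ for which $E_i$ occurs.
These events depend on intervals at least $r>2\ell$ apart, so $\Var X\le\kappa\,\E X$ by Lemma~\ref{lem:blocks}(a).
Chebyshev's inequality gives
\begin{equation}\label{eq:many}
\Var F\le\P(F=1)\le\P(X=0)\le2\kappa/(np).
\end{equation}
Next let $F_i$ indicate that no $E_j$ with $|j-i|\ge2$ occurs.
Both $F_i$ and $UF_i$ are $\Fc_i$-measurable.
The difference $F_i-F$ is the indicator of an event of probability at most $3p$, and it vanishes for all but $n+3$ indices.
By Lemma~\ref{lem:blocks}(b) and~\eqref{eq:hyper},
\begin{equation}\label{eq:few}
\Var(UF)\le\kappa\sum_i\|U(F_i-F)\|^2\le\kappa(n+3)(3p)^{1+t/2}.
\end{equation}

We can choose $t$ so that $t\ln n\to\infty$ and $\Lc_R\ge\Lc_{tS}-o(1)$.
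In case (a), let $\eps\to0$ slowly in Thm.~\ref{thm:sampled}.
In case (b), use Thm.~\ref{thm:dense} with $T=2L$, $\zeta=1/n$ and $t^2\ln L\to0$.
Then by~\eqref{eq:ou},
\[
\Var\E[F\mid\tilde x]=\Var F-\Lc_R\le\Var(UF)+o(1).
\]
Along a subsequence with $np\to\infty$, the left side tends to $0$ by~\eqref{eq:many}.
Along a subsequence with $np$ bounded, it tends to $0$ by~\eqref{eq:few}.
Finally, the advantage of any monitor over the best constant is at most $\E|\E[F\mid\tilde x]-\E F|$. \qed
\end{proof}

Thus, as long as its verdict remains uncertain, lengthening the window of a sampled Once or Historically forces the distortion to zero.

\subsection{The Logarithmic Threshold Is Sharp}

Take one kernel and the formula $y\le\theta$ with $\theta\ge0$, which is violated with probability $p$.
The refilling monitor tests a variable $y'$ whose correlation with $y$ is $1-\delta$.
The standard formula for bivariate normal probabilities gives
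\[
\P(y>\theta\ge y')=\frac1{2\pi}\int_{1-\delta}^1\frac{e^{-\theta^2/(1+v)}}{\sqrt{1-v^2}}\,dv\le\frac{\sqrt\delta}4\,e^{-\theta^2/2}\le p\sqrt\delta\,\Big(1+\sqrt{2\ln(1/p)}\Big).
\]
We used $\arccos(1-\delta)\le\frac\pi2\sqrt\delta$ and $p\le e^{-\theta^2/2}\le\sqrt{2\pi}(1+\theta)p$.
So precision and recall both tend to $1$ if $\delta\ln(1/p)\to0$, whatever the shape of $R$.
By Corollary~\ref{cor:rare}(a), no sampled formula with boundedly many levels tolerates a distortion of larger order than this single atom does.

Now take the sampled formula $\Hist_{[0,L]}(y\le\theta)$ with $p=1/(2L)$ and $L\ge2$.
It is violated with probability at most $3/4$.
If $X$ counts the violations at multiples of $r$, then $\E X\ge1/(2r)$, and Lemma~\ref{lem:blocks}(a) gives $\P(X>0)\ge(\E X)^2/\E X^2\ge\E X/(\kappa+\E X)$.
So the verdict stays uncertain as $L$ grows.
By a union bound, the refilling monitor errs with probability $O(\sqrt{\delta\ln L})$.
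The order $1/\ln n$ in Corollary~\ref{cor:long}(a) is therefore also sharp.

\section{Conclusions}

On broadband Gaussian signals measured through smooth, compactly supported kernels, temporal logic does not create stop bands.
For sampled monitors with a given number of thresholds, a linear front end tailored to the formula gains only a bounded factor over unshaped noise.
For dense-time monitors of bounded size, under the conditions of Thm.~\ref{thm:dense}, each band holds a share of the verdict's variance that decays at most logarithmically.
The distortion that a specification can tolerate is limited by the rarity of its violations and by the length of the run.

Several questions remain.
We have not optimized the constants, and a bounded gain may still matter in practice.
We do not know whether the logarithm in Thm.~\ref{thm:dense} is needed.
The proof relies on perturbations of compact support, so it does not cover strictly band-limited signals or untruncated Gaussian kernels.
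It also places no limit on non-linear codecs, which may evaluate the formula before transmitting.

\end{document}
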